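# Nearly one weight vector per point preserves the multiple local-linearities of flat data, except in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NEML of Wang and Zhang stabilizes locally linear embedding by attaching many weight vectors to each of the $N$ data points. We ask how well its cost function can be reproduced by only $(1+\varepsilon)N$ local weight vectors as $\varepsilon\to0$. General spectral sparsification gives distortion $O(\varepsilon^{-2})$. We treat noise-free, quasi-uniform samples of a $d$-dimensional cube, with neighborhoods of sufficiently large but bounded size. For $d\ge3$ and $N$ large in terms of $\varepsilon$, the distortion can be bounded independently of $\varepsilon$. For $d=2$ and $N$ large in terms of $\varepsilon$, it can be made $O(\log^2(1/\varepsilon))$, and no choice of weights brings it below $(\log(1/\varepsilon))^{1/2-o(1)}$. Thus $N+o(N)$ weight vectors reproduce the cost up to a constant factor when $d\ge 3$, but not when $d=2$.

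*Keywords:* Manifold learning; Weight vector; Alignment matrix; Spectral sparsification; Laminates

## 1. Introduction

Several methods of nonlinear dimensionality reduction collect affine relations among neighboring points and then seek low-dimensional coordinates that obey them. Locally linear embedding (LLE) [15] uses one relation per point, Hessian LLE [7] uses $d(d+1)/2$, and local tangent space alignment (LTSA) [22] in effect uses all of them. Wang and Zhang [18,21] traced the instability of LLE for $d>1$ to its shortage of relations. Their algorithm NEML, also known as modified LLE, takes up to $k-d$ weight vectors from each neighborhood of size $k$.

Less is known about how much of this redundancy is needed. Gortler, Gotsman, Liu and Thurston [9] proved that one weight vector per point can give the correct null space, for generic points and a $(d+1)$-connected neighbor graph. This is a statement about rank and carries no estimate. Lin and Chen [13] observed numerically that two random relations per point perform much better than one. Analyses of particular choices of weights are given in [17,19,20]. The best quantitative answer we know follows from the theorem of Batson, Spielman and Srivastava [1]: some $(1+\varepsilon)N$ of the NEML weight vectors, after rescaling, reproduce the NEML cost within a factor $O(\varepsilon^{-2})$.

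At least $N-d-1$ weight vectors are needed for reasons of rank, so an average of one per point is critical. This paper asks whether the distortion must blow up as the critical value is approached, and how fast. We study noise-free, quasi-uniform samples of a cube with bounded neighborhoods, and we allow any exact weight vectors in those neighborhoods. The answer depends on the dimension.

* For $d\ge3$ there is no blow-up. For large $N$, one can keep the NEML weights at a fraction $\varepsilon$ of the points and use a single bounded weight vector at every other point, with distortion independent of $\varepsilon$ (Theorem 4.2).
* For $d=2$ and large $N$, the same can be done with distortion $O(\log^2(1/\varepsilon))$ (Theorem 5.2).
* For $d=2$, every system of at most $(1+\varepsilon)N$ weight vectors has distortion $\kappa$ with $\kappa^2\log(2\kappa)\ge c\log\frac1{\varepsilon+1/N}$ (Theorem 6.3).

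The key observation is that one weight vector per point can act as a scalar elliptic operator with freely chosen coefficients. For $d\ge3$, such an operator can force the Hessian of every approximate solution to show itself on a very small set, where a few extra weights detect it. In the plane this is obstructed by the determinant of the Hessian, whose integral depends only on boundary values.

Section 2 defines weight systems and their distortion. Section 3 converts elliptic operators into weight vectors. The two constructions are given in Sections 4 and 5, and the lower bound in Section 6. Section 7 compares the results with spectral sparsification and lists their limitations. The proofs of the lemmas are in the Appendix.

## 2. Weight systems and their distortion

Let $d\ge2$ and $n\ge2$ be integers, let $\Omega=[0,n]^d$, and let $X=\{x_1,\dots,x_N\}\subset[0,n)^d$. Denote by $J_i$ the indices of the neighbors of $x_i$, and put $k_i=|J_i|$ and $I_i=J_i\cup\{i\}$. We assume the following throughout.

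**(A1)** Distinct points are at distance at least $q>0$, and every open cube of side $1/4$ in $\Omega$ contains a data point.

**(A2)** $J_i$ contains every $j\ne i$ with $\|x_j-x_i\|_\infty\le2$, and no $j$ with $\|x_j-x_i\|>R$.

Nearest neighbors with a fixed, sufficiently large $k$ satisfy (A2). The letters $c,C$ and the symbol $\asymp$ refer to positive constants depending only on $d,q,R$. In particular $N\asymp n^d$ and $2d\le k_i\le C$. For symmetric matrices, $a:H=\operatorname{tr}(aH)$ and $|H|^2=H:H$. The $L^2$ norm on a set $A$ is written $\|\cdot\|_A$.

We divide $\Omega$ into *cells* $z+[0,1)^d$, $z\in\{0,\dots,n-1\}^d$. Each cell has a data point in each of its corner cubes of side $1/4$. Hence an affine function is bounded on a cell by $C$ times the norm of its values at the data points of that cell.

A *weight vector* at $x_i$ is a vector $w\in\mathbb R^N$ supported on $J_i$ with $\sum_j w_j=1$ and $\sum_j w_jx_j=x_i$. We write $\hat w=w-e_i$. This is a *relation*, meaning that it is orthogonal to the restriction to $X$ of every affine function.

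We recall the weights of [18, Section 4], with the full number $s_i=k_i-d$ and with vanishing regularization. Let $V_i$ be an orthonormal basis matrix of the null space of $G_i=[x_j-x_i]_{j\in J_i}$. Put $\alpha_i=\|V_i^T\mathbf 1\|/\sqrt{s_i}$, and let $H_i$ be the Householder matrix with $H_iV_i^T\mathbf 1=\alpha_i\mathbf 1$. The NEML weight vectors are the columns of
$$W_i=(1-\alpha_i)^2w_i^*\mathbf 1^T+(2-\alpha_i)V_iH_i,\qquad w_i^*=\frac{V_iV_i^T\mathbf 1}{\|V_i^T\mathbf 1\|^2}.$$
The alignment matrix is $\Phi=\sum_i\hat W_i\hat W_i^T$, where the columns of $\hat W_i$ are the corresponding relations.

Since $w_i^*=V_iH_i\mathbf 1/(\alpha_is_i)$, the singular values of $W_i$ are $2-\alpha_i$ and $1/\alpha_i$. Here $\alpha_i\le\sqrt{k_i/s_i}\le\sqrt2$. Also $\alpha_i\ge c$, because $\|V_i^T\mathbf 1\|$ is the least norm on $J_i$ of an affine function equal to $1$ at $x_i$, and $J_i$ contains a whole cell. So $\hat W_i$ is a uniformly well-conditioned basis of the relations supported on $I_i$, and
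$$\|\hat W_i^Tu\|^2\asymp\mathcal E_i(u):=\min_{\ell\text{ affine}}\sum_{j\in I_i}|u_j-\ell(x_j)|^2,\qquad u^T\Phi u\asymp\mathcal E(u):=\sum_i\mathcal E_i(u).\tag{2.1}$$
The form $\mathcal E$ is the cost of LTSA, so our results apply to LTSA as well.

A *weight system of size $M$* is a matrix
$$\Psi=\sum_{m=1}^Mc_m\hat w_m\hat w_m^T,\qquad c_m>0,$$
where each $w_m$ is a weight vector at some point $x_{i_m}$. Its *distortion* $\kappa(\Psi)$ is the least ratio $\beta'/\beta$ such that $\beta\Phi\preceq\Psi\preceq\beta'\Phi$ with $\beta>0$, and is infinite if there is no such ratio.

The system is *hybrid* if all $c_m=1$ and it consists of the NEML weight vectors at some points, called the *core*, and exactly one weight vector at each other point.

Finite distortion makes the null space of $\Psi$ exactly the affine functions. After scaling, each eigenvalue of $\Psi$ is within a factor $\kappa(\Psi)$ of the corresponding eigenvalue of $\Phi$. This includes the gap above the null space, which governs the stability of the embedding.

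The obvious hybrid systems do badly. Take a regular grid, a core of $\varepsilon N$ points, and the same bounded stencil at all other points. The stencil annihilates some quadratic $u$ with $|\nabla^2u|=1$. Then $u^T\Psi u\le C\varepsilon N$ and $u^T\Phi u\ge cN$, while both forms are of order one on $e_i$. So the distortion is at least $c/\varepsilon$, and the single weight vector has to vary from point to point.

## 3. From elliptic operators to weight vectors

Let $\Gamma=(0,1)^d$. An *$(\varepsilon,K)$-design* consists of a compact set $E\subset\bar\Gamma$ and a continuous field $a$ of symmetric matrices on $\bar\Gamma\setminus E$ such that
$$\partial\Gamma\subset E,\qquad |E|<\varepsilon,\qquad \operatorname{tr}a=1,\qquad a\succeq K^{-1}I,$$
and
$$\int_\Gamma|\nabla^2f|^2\le K^2\Big(\int_{\Gamma\setminus E}(a:\nabla^2f)^2+\int_E|\nabla^2f|^2\Big)\quad\text{for all }f\in H^2(\Gamma).\tag{3.1}$$
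No boundary condition is imposed on $f$. We now turn a design into a hybrid system.

Choose $\eta>0$ so that the $3\eta$-neighborhood of $E$ has measure less than $\varepsilon$. Take a continuous $\chi$ with values in $[0,1]$ that equals $1$ within distance $\eta$ of $E$ and $0$ beyond distance $2\eta$. Put
$$Q_x(H)=\chi(x)|H|^2+(1-\chi(x))(a(x):H)^2 .$$
This field of forms is continuous on $\bar\Gamma$. Since $|a|\le1$, it dominates the integrand on the right of (3.1).

For a lattice function $U$ and $z\in Z^\circ=\{1,\dots,n-2\}^d$, let $DU(z)$ be the centered discrete Hessian:
$$D_{jj}U(z)=U(z+e_j)-2U(z)+U(z-e_j),\qquad D_{jl}U(z)=\tfrac14\sum_{s,s'=\pm1}ss'\,U(z+se_j+s'e_l)\quad(j\ne l).$$
Suppose $DU$ vanishes on a lattice cube with at least four points per side. The diagonal entries make $U$ multilinear there, and the other entries then make it affine. By finite dimensionality, on a lattice cube $B$ of fixed size, with at least four points per side,
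$$\min_{\ell\text{ affine}}\sum_{z\in B}|U(z)-\ell(z)|^2\le C\sum_{z\in B}|DU(z)|^2.\tag{3.2}$$

**Lemma 3.1.** *For all sufficiently large $n$ and all $U$,*
$$\sum_{z\in Z^\circ}|DU(z)|^2\le2K^2\sum_{z\in Z^\circ}Q_{z/n}(DU(z)).$$

**Proof.** See Appendix.

Given $u\in\mathbb R^N$, let $\ell_z$ be its least squares affine fit on the cell $z$, and put $U(z)=\ell_z(z)$. For $z\in Z^\circ$, let $r_z$ be the vector of the residuals
$$u_i-U(z)-\sum_{j=1}^d\big(U(z+e_j)-U(z)\big)(x_i-z)_j$$
at the $m_z$ data points of that cell. The affine fit of $r_z$ vanishes at $z$, so $r_z$ lies in a fixed hyperplane of $\mathbb R^{m_z}$.

As functionals of $u$, the entries of $r_z$ and $DU(z)$ are bounded relations supported on the cell and the cells touching it. Hence
$$\|r_z\|^2+|DU(z)|^2\le C\mathcal E_i(u)\quad\text{for each }x_i\text{ in the cell }z.\tag{3.3}$$
Conversely, $u$ is recovered locally from $U$ and the residuals, so (3.2) gives
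$$\mathcal E(u)\le C\sum_{z\in Z^\circ}\big(\|r_z\|^2+|DU(z)|^2\big)+\sum_{\operatorname{dist}(x_i,\partial\Omega)\le R+4}\mathcal E_i(u).\tag{3.4}$$

Let the core consist of the points in the cells with $\chi(z/n)>0$. For large $n$ it has at most $C\varepsilon N$ points and contains all points in the last sum of (3.4). For every other cell put
$$B_zu=\big(a(z/n):DU(z),\ r_z\big).$$
In orthonormal coordinates on the hyperplane, $B_z$ has exactly $m_z$ rows, which we index by the points of the cell.

It remains to turn these rows into weight vectors. If $u=e_i$ with $x_i$ in the cell, then $U$ has some value $\mu$ at $z$ and vanishes elsewhere. Since $\operatorname{tr}a=1$,
$$\|B_ze_i\|\ge\max\{2|\mu|,\,1-C|\mu|\}\ge c.$$
As $m_z\le C$, a random orthogonal matrix $O$ satisfies, with positive probability, $|(OB_z)_{ii}|\ge c'$ for all points of the cell. Divide row $i$ of $OB_z$ by $-(OB_z)_{ii}$. The result is $\hat w_i^T$ for a weight vector $w_i$ at $x_i$ with $\|w_i\|\le C$, and the sum of $(\hat w_i^Tu)^2$ over the cell is comparable to $\|B_zu\|^2$.

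Let $\Psi$ be the resulting hybrid system. By (2.1) and (3.3),
$$u^T\Psi u\ge c\sum_{i\in\text{core}}\mathcal E_i(u)+c\sum_{z\in Z^\circ}\big(\|r_z\|^2+Q_{z/n}(DU(z))\big).$$
Lemma 3.1 and (3.4) bound the right side below by $cK^{-2}\mathcal E(u)$. The bound $u^T\Psi u\le C\mathcal E(u)$ holds because all the weights are bounded. We have proved the following.

**Theorem 3.2.** *Suppose an $(\varepsilon,K)$-design exists. There is $n_0$, depending on the design and on $d,q,R$, such that every data set satisfying (A1) and (A2) with $n\ge n_0$ has a hybrid system of size at most $(1+C\varepsilon)N$, with weight vectors of norm at most $C$, for which*
$$cK^{-2}\Phi\preceq\Psi\preceq C\Phi.$$

## 4. Bounded distortion in dimension at least three

We build designs by repeated lamination, a standard device in the theory of composites [14]. Iterated laminates were used to disprove a priori estimates by Conti, Faraco and Maggi [6], and they appear in recent work on nondivergence equations [2]. Le, Sun and Tran [12] showed that in dimension three such equations admit no interior $W^{1,1}$ estimate depending only on ellipticity. A counterexample of that kind needs one badly behaved function, whereas (3.1) must hold for every $f$. We therefore laminate quadratic forms.

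A *medium* is a field $Q_x$ of quadratic forms on symmetric matrices that is constant on the pieces of a finite polyhedral partition of $\Gamma$. The forms may be indefinite. The medium is *coercive* if $\int_\Gamma Q_x(\nabla^2f)\ge\eta\|\nabla^2f\|_\Gamma^2$ on $H^2(\Gamma)$ for some $\eta>0$.

The *laminate* of forms $Q_1,\dots,Q_p$ with unit normal $\nu$ is the field $Q^\#(x\cdot\nu)$, where $Q^\#$ is $1$-periodic and equals $Q_j$ on $[(j-1)/p,j/p)$. We call it *stable* if all $Q_j(\nu\nu^T)>0$ and it is coercive on compactly supported functions in $H^2(\mathbb R^d)$. Its *effective form* is
$$\bar Q(H)=\min_{t_1+\dots+t_p=0}\ \frac1p\sum_{j=1}^pQ_j(H+t_j\nu\nu^T).\tag{4.1}$$
This depends continuously on the $Q_j$ as long as all $Q_j(\nu\nu^T)>0$.

The next lemma is a version of the homogenization of indefinite energies; compare [8].

**Lemma 4.1.** *Let a coercive medium equal $Q_0$ on an open polyhedral set $B$, and let $B'$ be an open polyhedral set with closure in $B$. Suppose a stable laminate has $\bar Q\ge Q_0$, and that $\Lambda|H|^2$ dominates $Q_0,Q_1,\dots,Q_p$. Replace the medium by $Q^\#(m\,x\cdot\nu)$ on $B'$ and by $\Lambda|H|^2$ on $B\setminus B'$. The new medium is coercive for all large $m$.*

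**Proof.** See Appendix.

We will reproduce the form $|H|^2$ with a mixture in which it fills only a quarter of the volume. The rest is filled by forms
$$P_b(H)=\lambda(b:H)^2-\lambda^{-1}|H|^2,\qquad b\succ0,$$
each of which represents a single equation.

Let $Q$ be positive definite and let $\nu^Tb\nu=1$. For large $\lambda$, both $Q$ and $P_b$ dominate $\mu(b:H)^2-\lambda^{-1}|H|^2$ with a fixed $\mu>0$. By Plancherel's theorem, this form is coercive on compactly supported functions when $\lambda$ is large. So the laminate of $Q$ and $P_b$ is stable. By (4.1), as $\lambda\to\infty$ its effective form tends to
$$\tfrac12Q(TH),\qquad TH=H+(b:H)\nu\nu^T.\tag{4.2}$$
The map $T$ is invertible, so the limit is positive definite. These statements are locally uniform in $Q$.

Now take three orthonormal vectors $\nu_0,\nu_1,\nu_2$. This is the only place where $d\ge3$ is used. For $\tau>0$ put
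$$b_1=I+\tau\nu_0\nu_0^T,\qquad b_2=I+\tau\nu_1\nu_1^T.$$
Let $Q'$ be the effective form of the laminate of $|H|^2$ and $P_{b_1}$ with normal $\nu_1$. Let $Q''$ be that of $Q'$ and $P_{b_2}$ with normal $\nu_2$. By (4.2), $Q''(H)\to\frac14|T_1T_2H|^2$ as $\lambda\to\infty$, where $T_j$ corresponds to $(b_j,\nu_j)$. With $h_j=\nu_j^TH\nu_j$,
$$T_1T_2H=H+(\operatorname{tr}H+\tau h_1)\nu_2\nu_2^T+\big(2\operatorname{tr}H+\tau(h_0+h_1)\big)\nu_1\nu_1^T .$$
Therefore
$$\lim_{\tau\to\infty}\lim_{\lambda\to\infty}\tau^{-2}Q''(H)=\tfrac14\big(h_1^2+(h_0+h_1)^2\big).\tag{4.3}$$
The limit vanishes only when $h_0=h_1=0$.

Next we laminate, with normal $e_d$, the forms $Q''$ for the pairs
$$(\nu_1,\nu_0)=(e_d,e_j),\quad\Big(e_d,\frac{e_j+e_l}{\sqrt2}\Big),\quad\Big(\frac{e_d+e_j}{\sqrt2},\frac{e_d-e_j}{\sqrt2}\Big),\qquad j,l<d,\ j\ne l,$$
each completed by some $\nu_2$. All the limits (4.3) are positive at $e_de_d^T$. We claim that their effective form is positive definite.

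Suppose it vanishes at $H$. Then each pair has a shift $t$ such that $h_0=h_1=0$ for the matrix $H+te_de_d^T$, and the shifts sum to zero. The first two types of pair give $H_{jl}=0$ for all $j,l<d$, and the third gives $H_{jd}=0$. Every shift then equals $-H_{dd}$, so $H_{dd}=0$. This proves the claim.

We can thus fix $\tau$ and then $\lambda$, depending only on $d$, so that all $Q'$ and $Q''$ are positive definite, all these laminates are stable, and the laminate of the forms $Q''$ has effective form at least $|H|^2$. Fix $\Lambda$ so that $\Lambda|H|^2$ dominates the finitely many forms involved.

Start from the coercive medium $|H|^2$ on $\Gamma$, and call all of $\Gamma$ active. One round consists of three steps, each justified by Lemma 4.1.

1. Replace $|H|^2$ on the active set by the laminate of the forms $Q''$.
2. Replace each $Q''$ by the laminate of $Q'$ and $P_{b_2}$.
3. Replace each $Q'$ by the laminate of $|H|^2$ and $P_{b_1}$. The new layers of $|H|^2$ form the new active set.

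Each of the last two steps keeps asymptotically at most half of the volume. With fine enough layers, a round therefore at least halves the active volume. The padding sets $B\setminus B'$ can be made as small as we wish.

After finitely many rounds, let $E$ be the union of the active set, the padding, all interfaces and $\partial\Gamma$, with $|E|<\varepsilon$. Outside $E$ the medium is $P_b$ with $b$ locally constant. Coercivity gives
$$\lambda^{-1}\int_{\Gamma\setminus E}|\nabla^2f|^2\le\lambda\int_{\Gamma\setminus E}(b:\nabla^2f)^2+\Lambda\int_E|\nabla^2f|^2 .$$
The constant $\eta$ may deteriorate from round to round, but it does not enter this inequality. With $a=b/(d+\tau)$ we obtain an $(\varepsilon,K)$-design in which $K$ depends only on $d$. Theorem 3.2, applied with $\varepsilon/C$, gives our first main result.

**Theorem 4.2.** *Let $d\ge3$ and $\varepsilon>0$. Under (A1) and (A2), for $n\ge n_0(\varepsilon,d,q,R)$ there is a hybrid system of size at most $(1+\varepsilon)N$, with weight vectors of norm at most $C$, such that*
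$$c\,\Phi\preceq\Psi\preceq C\,\Phi .$$
*The constants $c,C$ do not depend on $\varepsilon$.*

## 5. Logarithmic distortion in the plane

In the plane we use a familiar property of thin elastic sheets: a cone $f=r\,g(\theta)$ has the same bending energy on every dyadic annulus. An operator close to $\partial_r^2$ forces its solutions to be nearly conical, and so carries their bending down to a tiny disc.

Let $0<\rho\le e^{-2}$ and $\delta=1/\log(1/\rho)\le\frac12$. Since (3.1) is invariant under scaling, we may work on a square divided into $p^2$ blocks of side $4$. Put the outer ring of blocks into $E$. In each other block use polar coordinates about the center, and let $B_r$ be the disc of radius $r$. Put $\bar B_\rho$ and $\partial B_1$ into $E$, and set
$$\mathcal Lf=f_{rr}+\delta\big(r^{-1}f_r+r^{-2}f_{\theta\theta}\big)\ \text{ on }B_1\setminus \bar B_\rho,\qquad\mathcal Lf=\Delta f\ \text{ outside }B_1 .$$
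The cost of one disc is
$$F(f)=\int_{B_\rho}|\nabla^2f|^2+\int_{B_1\setminus B_\rho}(\mathcal Lf)^2 .$$

We use the identity behind the classical planar Hessian estimate [16]:
$$(H_{11}+\delta H_{22})^2=H_{11}^2+\delta^2H_{22}^2+2\delta H_{12}^2+2\delta\det H .$$
Apply it in the polar frame, and use $2\det H\le|H|^2$ on $B_\rho$. This gives
$$\delta^2\int_{B_1}|\nabla^2f|^2+2\delta\int_{B_1}\det\nabla^2f\le F(f).\tag{5.1}$$

Let $A=(-2,2)^2\setminus\bar B_1$ and $A^+=(-3,3)^2\setminus\bar B_1$. The set $A^+$ avoids the unit discs of the other blocks. Fix $\phi\in C_c^\infty((-3,3)^2)$ equal to $1$ on $[-2,2]^2$. The Hessian determinant of a compactly supported function has integral zero, so
$$\int_{B_1}\det\nabla^2f=-\int_{A^+}\det\nabla^2(\phi f).\tag{5.2}$$

**Lemma 5.1.** *There is an absolute constant $C$ such that, for all $\rho\le e^{-2}$ and all $f\in H^2((-3,3)^2)$,*
$$\|\nabla^2f\|_A^2\le\tfrac18\|\nabla^2f\|_{A^+}^2+C\big(\|\Delta f\|_{A^+}^2+\delta^{-1}F(f)\big).$$

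**Proof.** See Appendix.

Let $\mathcal F=\int_{E^c}(\mathcal Lf)^2+\int_E|\nabla^2f|^2$ be the cost on the whole square, and let $\mathcal Y$ be the integral of $|\nabla^2f|^2$ outside the unit discs. No point lies in more than four of the sets $A^+$. Summing Lemma 5.1 over the blocks gives $\mathcal Y\le\frac12\mathcal Y+C\mathcal F/\delta$, so $\mathcal Y\le C\mathcal F/\delta$.

Next apply (5.2) after subtracting a suitable affine function. Poincaré's inequality gives $|\int_{B_1}\det\nabla^2f|\le C\|\nabla^2f\|_{A^+}^2$. Summing (5.1) then yields
$$\delta^2\sum_{\text{blocks}}\int_{B_1}|\nabla^2f|^2\le\mathcal F+C\delta\mathcal Y\le C\mathcal F .$$

After the coefficient matrix of $\mathcal L$ is normalized to trace one, it is at least $\frac\delta2I$, and (3.1) holds with $K=C/\delta$. The relative area of $E$ is at most $\pi\rho^2/16+4/p$. Taking $\rho=\varepsilon$ and $p>8/\varepsilon$, we obtain an $(\varepsilon,C\log(1/\varepsilon))$-design for each $\varepsilon\le e^{-2}$. Theorem 3.2 gives the following.

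**Theorem 5.2.** *Let $d=2$ and $0<\varepsilon\le\frac12$. Under (A1) and (A2), for $n\ge n_0(\varepsilon,q,R)$ there is a hybrid system of size at most $(1+\varepsilon)N$, with weight vectors of norm at most $C$, such that*
$$\frac{c}{\log^2(1/\varepsilon)}\,\Phi\preceq\Psi\preceq C\,\Phi .$$

## 6. A lower bound in the plane

Now let $d=2$, and let $\Psi$ be any weight system of size $M\le(1+\varepsilon)N$ with finite distortion $\kappa=K^2$. Its weights may vary arbitrarily from point to point.

We will represent the twisting of the square by a matrix field $Y$ built from the weights. A determinant inequality forces $Y$ to be indefinite on a large set. On the other hand, each region where $Y$ is indefinite and nearly constant uses up one redundant weight vector.

### 6.1. A matrix field built from the weights

After scaling, $\Psi=L^TL$, where $L$ has $M$ rows $\psi_m^T$ and
$$cK^{-2}\mathcal E(u)\le\|Lu\|^2\le\mathcal E(u).$$
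Write $y_m=x_{i_m}$.

Every $u$ has an interpolant $f\in H^2_{\rm loc}(\mathbb R^2)$ with
$$f|_X=u,\qquad\|\nabla^2f\|_{\mathbb R^2}\le C\mathcal E(u)^{1/2}\le CK\|Lu\|.\tag{6.1}$$
To obtain it, glue the affine fits $\ell_z$ by a partition of unity at unit scale, and correct the values by disjoint bumps of radius $q/2$. The differences of adjacent fits and the corrections are bounded by $C\mathcal E_i^{1/2}$ for a nearby $x_i$. Then extend from $\Omega$ by a Sobolev extension operator that preserves affine functions; its bound on the Hessian is invariant under scaling. In particular, $L$ has rank $N-3$.

Point values are bounded functionals on $H^2$ in the plane, and $\psi_m$ annihilates affine functions. By Poincaré's inequality and the Riesz representation theorem,
$$\psi_m^T(f|_X)=\int A_m:\nabla^2f$$
for a symmetric matrix field $A_m$ supported in $\Omega$ within distance $R$ of $y_m$, with $\|A_m\|\le C\|\psi_m\|$.

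Since $\|Le_j\|\le C$ for every $j$, the sum of $\|\psi_m\|^2$ over those $m$ with $y_m$ in a given cell is at most $C$. The Cauchy–Schwarz inequality gives, for every vector $v$ and field $H$,
$$\sum_m|v_m|\int|A_m|\,|H|\le C\|v\|\,\|H\|.\tag{6.2}$$

Let $H_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The integral $\int_\Omega H_0:\nabla^2f$ is twice the alternating sum of the values of $f$ at the corners of $\Omega$. Replace each corner value by the value there of the affine fit on the corner cell. This gives a functional of $u=f|_X$ alone. It differs from the integral by $\int Y_c:\nabla^2f$, where $Y_c$ is supported in the corner cells and $\|Y_c\|\le C$.

By (6.1), this functional is bounded by $CKn\|Lu\|$. So it equals $v^TLu$ for some $v$ with $\|v\|\le CKn$. The field $Y=\sum_mv_mA_m+Y_c$ is supported in $\Omega$ and satisfies
$$\|Y\|\le CKn,\qquad\int Y:\nabla^2f=\int_\Omega H_0:\nabla^2f\quad\text{for all }f\in H^2_{\rm loc}(\mathbb R^2).\tag{6.3}$$

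Fix a smooth, even probability density $\varphi$ supported in the unit disc. Put $\varphi_r=r^{-2}\varphi(\cdot/r)$ and $Y_r=\varphi_r*Y$, and write $s_-=\max(-s,0)$. The next lemma says that the negative part of $\det Y_r$ cannot be confined to a very small set.

**Lemma 6.1.** *Let $0<\sigma<\frac14$ and $r\le\sigma n$, and let $\mathcal B$ be a bounded set with $0<|\mathcal B|\le\sigma^2n^2$. Then*
$$\int_{\mathbb R^2\setminus\mathcal B}(\det Y_r)_-\ge\Big(1-\frac{CK^2}{\log(1/\sigma)}\Big)n^2 .$$

**Proof.** See Appendix.

### 6.2. Counting redundant weight vectors

Let $t=\lceil C_1K^4\rceil$, where $C_1\ge\max(8,R)$ is chosen below. Until then, no constant depends on $C_1$.

We have $|\hat\varphi(r\xi)-\hat\varphi(t^3r\xi)|\le C\min\{1,\,t^3r|\xi|,\,(r|\xi|)^{-1}\}$. By Plancherel's theorem, the sum of $\|Y_r-Y_{t^3r}\|^2$ over $r=t^3,t^6,\dots,t^{3t}$ is at most $C\|Y\|^2$. Fix one of these values of $r$ with
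$$\|Y_r-Y_{t^3r}\|^2\le CK^2n^2/t.$$

Tile the plane by squares $S$ of side $b=t^2r$. Let $Y_S$ be the mean of $Y_r$ on $S$, and let $\|v\|_S$ be the norm of the entries $v_m$ with $y_m\in S$. Put
$$\zeta_S=\|Y_r-Y_S\|_S+t^{-1}\big(\|v\|_S+\|Y\|_S+\|Y_r\|_S\big).$$
Since $b\|\nabla Y_{t^3r}\|\le C\|Y\|/t$, Poincaré's inequality gives
$$\sum_S\zeta_S^2\le CK^2n^2/t.\tag{6.4}$$
Call $S$ a *corner square* if it comes within distance $2$ of a corner of $\Omega$. There are at most $16$ of these.

**Lemma 6.2.** *Suppose $S$ is not a corner square and $\det Y_S<0$. There is $v^S\in\mathbb C^M$, supported on $\{m:y_m\in S\}$, such that*
$$|(v^S)^TL(f|_X)|\le C\zeta_S\|\nabla^2f\|_S\ \text{ for all }f,\qquad\|Y_r\|_S\le C\big(\|v^S\|+\zeta_S\big).$$

**Proof.** See Appendix.

Call such a square *redundant* if $\|v^S\|>C_2K\zeta_S$. Suppose a combination $w=\sum_S c_S\overline{v^S}$ over redundant squares equals $Lu$, and let $f$ be the interpolant (6.1) of $u$. The $v^S$ have disjoint supports, so
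$$\|w\|^2=\sum_S\bar c_S(v^S)^TLu\le\frac{C}{C_2K}\|w\|\,\|\nabla^2f\|\le\frac{C'}{C_2}\|w\|^2 .$$
Fix $C_2>C'$. Then $w=0$, so the span of these vectors meets the range of $L$ trivially. Hence there are at most $M-(N-3)\le\varepsilon N+3$ redundant squares.

Let $\mathcal B$ be the union of the redundant squares and the corner squares. The other squares are of two kinds.

* If $\det Y_S\ge0$, then $\int_S(\det Y_r)_-\le\int_S|\det Y_r-\det Y_S|\le2\|Y_r\|_S\,\zeta_S$.
* If $\det Y_S<0$, then Lemma 6.2 gives $\int_S(\det Y_r)_-\le\|Y_r\|_S^2\le CK^2\zeta_S^2$.

By (6.3) and (6.4), a sufficiently large choice of $C_1$ gives
$$\int_{\mathbb R^2\setminus\mathcal B}(\det Y_r)_-\le C\Big(\frac{K^2}{\sqrt t}+\frac{K^4}{t}\Big)n^2\le\frac{n^2}2 .\tag{6.5}$$

Put $\sigma=C_3b\sqrt{\varepsilon+1/N}$. Since $N\asymp n^2$, for large $C_3$ we have $|\mathcal B|\le(\varepsilon N+19)b^2\le\sigma^2n^2$ and $r\le\sigma n$. If $\sigma<\frac14$, then Lemma 6.1 and (6.5) give $\log(1/\sigma)\le CK^2$. The same bound is trivial if $\sigma\ge\frac14$. As $b\le t^{3t+2}$,
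$$\log\frac1{\varepsilon+1/N}\le CK^2+Ct\log t\le CK^4\log(2K).$$
This proves the lower bound.

**Theorem 6.3.** *Let $d=2$ and $0\le\varepsilon\le1$. Under (A1) and (A2), every weight system of size at most $(1+\varepsilon)N$ has distortion $\kappa$ satisfying*
$$\kappa^2\log(2\kappa)\ge c\log\frac1{\varepsilon+1/N}.$$
*In particular, every choice of one weight vector per point has $\kappa\ge c(\log N/\log\log N)^{1/2}$.*

Letting $\varepsilon$ tend to zero slowly in Theorem 4.2, we obtain the dichotomy stated in the title.

**Corollary 6.4.** *Let $d\ge2$, and consider data sets satisfying (A1) and (A2) with fixed $q,R$ and $n\to\infty$. They admit weight systems of size $N+o(N)$ and bounded distortion if and only if $d\ge3$.*

## 7. Comparison with spectral sparsification

The theorem of [1] applies to any sum of positive semidefinite rank-one matrices. If the sum has rank $N'$ and $\theta>1$, it gives a reweighted subsum of at most $\lceil\theta N'\rceil$ terms with distortion at most $(\sqrt\theta+1)^2/(\sqrt\theta-1)^2$. For $\theta=1+\varepsilon$ this is about $16/\varepsilon^2$. The bounds for ultrasparsifiers in [10,11] also grow polynomially in $1/\varepsilon$. For alignment matrices under (A1) and (A2), with $N$ large in terms of $\varepsilon$, the orders of magnitude compare as follows.

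| | Upper bound from [1] | Upper bound here | Lower bound here |
|---|---|---|---|
| $d=2$ | $\varepsilon^{-2}$ | $\log^2(1/\varepsilon)$ | $\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)^{1/2}$ |
| $d\ge3$ | $\varepsilon^{-2}$ | $1$ | $1$ |

Our constructions use a freedom that general sparsification does not: any vector in the local space of weights may be chosen, rather than one from a given list.

The results have limitations. The constructions use the coordinates of flat data and give no explicit $n_0$, so they are existence results, and we report no experiments. Theorem 6.3 concerns the whole cost function and does not assert that the spectral gap must be small. We have not determined the exponent of the logarithm in the plane, which lies between $1/2$ and $2$. We also do not decide whether exactly $N$ weight vectors can have bounded distortion when $d\ge3$.

## Appendix

**Proof of Lemma 3.1.** Suppose the inequality fails for functions $U_n$ along a sequence $n\to\infty$. Regard lattice functions as constant on the cubes $(z+[0,1)^d)/n$. Let $H_n=n^2DU_n$, extended by zero outside $Z^\circ$, and normalize so that $\|H_n\|_\Gamma=1$. Then $\int Q_x(H_n)\le\frac12K^{-2}+o(1)$.

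By (3.2), all second difference quotients of $U_n$ are bounded in $L^2_{\rm loc}(\Gamma)$. Subtract affine functions and pass to a subsequence. By the discrete Poincaré and Rellich theorems, $U_n$ and its first difference quotients converge in $L^2_{\rm loc}$ to some $f$ and $\nabla f$, and $H_n\rightharpoonup\nabla^2f$ in $L^2(\Gamma)$. Thus $f\in H^2(\Gamma)$, and (3.1) gives
$$\int Q_x(\nabla^2f)\ge K^{-2}\|\nabla^2f\|^2.\tag{A.1}$$

Let $V_n$ be $U_n$ minus the cell averages of $f$. For $\phi\in C_c^\infty(\Gamma)$, the discrete product rule gives
$$\phi\,(H_n-\nabla^2f)-n^2D(\phi V_n)\to0\quad\text{in }L^2.$$
The symbol of $-D$ is
$$\Sigma(\xi)=ss^T+4\operatorname{diag}\big(\sin^4(\xi_j/2)\big),\qquad s_j=\sin\xi_j.$$
It is positive semidefinite, so $a:\Sigma\ge K^{-1}\operatorname{tr}\Sigma\ge K^{-1}|\Sigma|$. By Plancherel's theorem, $\sum_z Q_{x_0}(DV(z))\ge K^{-2}\sum_z|DV(z)|^2$ for each fixed $x_0$ and each finitely supported $V$.

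Take a smooth partition $\sum_j\phi_j^2=1$ on $\bar\Gamma$ with small supports. On the supports that meet $\partial\Gamma$ we have $Q_x(H)=|H|^2$. On the others, freeze $Q_x$ and apply the last inequality to $\phi_jV_n$. Letting first $n\to\infty$ and then the supports shrink, we obtain
$$\int Q_x(H_n-\nabla^2f)\ge K^{-2}\|H_n-\nabla^2f\|^2-o(1).$$
Add (A.1). The cross terms tend to zero by weak convergence, so $\int Q_x(H_n)\ge K^{-2}-o(1)$. This is a contradiction. □

**Proof of Lemma 4.1.** Denote the new medium by $Q^{(m)}$. It dominates the laminate on $B$, and it dominates the old medium outside $B'$. Take smooth $\phi_1,\phi_2$ with $\phi_1^2+\phi_2^2=1$, $\phi_1\in C_c^\infty(B)$ and $\phi_2=0$ on $B'$. Apply stability, which is invariant under scaling, to $\phi_1g$, and apply coercivity of the old medium to $\phi_2g$. This gives
$$\int Q^{(m)}(\nabla^2g)\ge\eta\|\nabla^2g\|^2-C_*\|g\|_{H^1}\|g\|_{H^2},\tag{A.2}$$
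with $\eta>0$ and $C_*$ independent of $m$.

If the lemma fails, there are $f_m$, along a subsequence, with $\|\nabla^2f_m\|=1$ and $\int Q^{(m)}(\nabla^2f_m)\le o(1)$. After subtracting affine functions, we may assume $f_m\rightharpoonup f$ in $H^2(\Gamma)$. Let $\chi_j^m$ be the indicator of the layers of $Q_j$ in $B'$. We may also assume $p\chi_j^m\nabla^2f_m\rightharpoonup H_j$ in $L^2(B')$.

On $B'$ we have $p\chi_j^m-1=\partial_\nu\gamma_m$, where $\gamma_m=O(1/m)$ depends only on $x\cdot\nu$. For $\omega\perp\nu$ and $\phi\in C_c^\infty(B')$,
$$\int\partial_\nu(\phi\gamma_m)\,\partial_\omega\nabla f_m=\int\partial_\omega(\phi\gamma_m)\,\partial_\nu\nabla f_m\to0 .$$
Hence $(H_j-\nabla^2f)\omega=0$. By symmetry, $H_j=\nabla^2f+t_j\nu\nu^T$ with $t_j\in L^2(B')$, and $\sum_jt_j=0$.

There are $\psi_m\in H_0^2(B')$ with $\psi_m\to0$ in $H^1$ and $\nabla^2\psi_m-\sum_j\chi_j^mt_j\nu\nu^T\to0$ in $L^2$. For smooth, compactly supported $t_j$, take
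$$\psi_m=m^{-2}\sum_jt_j(x)\,\beta_j(m\,x\cdot\nu),$$
where $\beta_j$ is periodic and $\beta_j''+1/p$ is the indicator of the $j$th layer. The general case follows by density and a diagonal argument.

Put $g_m=f_m-f-\psi_m$. Then $g_m\to0$ in $H^1$, and both $\nabla^2g_m$ and each $\chi_j^m\nabla^2g_m$ tend weakly to zero. The cross terms therefore vanish in the limit, and
$$\int Q^{(m)}(\nabla^2f_m)=\int_{\Gamma\setminus B'}Q^{(m)}(\nabla^2f)+\int_{B'}\frac1p\sum_jQ_j(H_j)+\int Q^{(m)}(\nabla^2g_m)+o(1).$$
Since $\bar Q\ge Q_0$, the first two terms together are at least the energy of $f$ in the old medium. By coercivity and (A.2), $\nabla^2f=0$ and $\|\nabla^2g_m\|\to0$. It follows that $\int\sum_jt_j^2Q_j(\nu\nu^T)\le0$, so all $t_j=0$. Thus $\|\nabla^2f_m\|\to0$, a contradiction. □

**Proof of Lemma 5.1.** Subtract an affine function so that $f$ and $\nabla f$ have mean zero on $B_\rho$. Write the $\ell$th angular Fourier coefficient of $f$ as $r\,y(s)$, with $s=\log r\in[-1/\delta,0]$. The corresponding coefficient of $r\mathcal Lf$ is
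$$g=y''+(1+\delta)y'-\delta(\ell^2-1)y .$$
We have $\int|g|^2ds\le F(f)$, and so $\int|g|\,ds\le\sqrt{F(f)/\delta}$. The Poincaré and trace inequalities on $B_\rho$ give $|y|+|y'|\le C\sqrt{F(f)}$ at $s=-1/\delta$. The constant is independent of $\rho$, by the scaling $f(\rho x)/\rho$.

Put $z=y'+(1+\delta)y$. Then
$$z'=g+\delta(\ell^2-1)y,\qquad |y(s)|\le|y(-1/\delta)|+\sup_{s'\le s}|z(s')|.$$
The interval has length $1/\delta$, so Gronwall's inequality gives
$$|y(0)|+|y'(0)|\le C_\ell\sqrt{F(f)/\delta},\tag{A.3}$$
where $C_\ell$ depends only on $\ell$.

If the lemma fails, there are $\delta_j$ and $f_j$, normalized as above and with disc costs $F_j$, such that
$$\|\nabla^2f_j\|_{A^+}=1,\qquad\|\nabla^2f_j\|_A^2\ge\tfrac18,\qquad\|\Delta f_j\|_{A^+}^2+F_j/\delta_j\to0 .$$
By (A.3), every Fourier coefficient of $f_j$ and $\partial_rf_j$ on the unit circle tends to zero. The coefficients with $|\ell|\le1$ determine an affine function, so $f_j$ is bounded in $H^2(A^+)$.

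Any weak limit is harmonic and has zero Cauchy data on the unit circle. Its angular modes therefore vanish for $1<r<3$, and by analyticity it vanishes on $A^+$. Thus $f_j\to0$ in $H^1(A^+)$. Using $|H|^2=(\operatorname{tr}H)^2-2\det H$, (5.2) and (5.1), we find
$$\|\nabla^2(\phi f_j)\|_{A^+}^2=\|\Delta(\phi f_j)\|_{A^+}^2+2\int_{B_1}\det\nabla^2f_j\le o(1)+F_j/\delta_j\to0 .$$
This contradicts $\|\nabla^2f_j\|_A^2\ge\frac18$. □

**Proof of Lemma 6.1.** The argument is in the spirit of compensated compactness [3]. We use two published results.

* If $g\neq0$ is integrable and $\mathcal Mg$ is its Hardy–Littlewood maximal function, then $\|\log\mathcal Mg\|_{\rm BMO}\le C$ [4].
* If $T$ is a Riesz transform, or a product of two of them, then $\|[T,\chi]\|_{L^2\to L^2}\le C\|\chi\|_{\rm BMO}$ [5].

Put
$$\chi=\min\Big\{1,\ \frac{\log(1/\mathcal M1_{\mathcal B})}{\log(1/\sigma)}\Big\}.$$
Then $0\le\chi\le1$, $\chi=0$ almost everywhere on $\mathcal B$, and $\|\chi\|_{\rm BMO}\le C/\log(1/\sigma)$. The weak type inequality for $\mathcal M$ gives $|\{\chi\ne1\}|\le C\sigma n^2$.

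For a real symmetric field $Z\in L^2(\mathbb R^2)$, let $TZ$ have Fourier transform $\omega^T\hat Z(\xi)\omega$, where $\omega=\xi/|\xi|$. Plancherel's theorem in the frame $(\omega,\omega^\perp)$ gives
$$\int\det Z=\int\Big(\operatorname{Re}\big(\hat Z_{\omega\omega}\overline{\hat Z_{\omega^\perp\omega^\perp}}\big)-|\hat Z_{\omega\omega^\perp}|^2\Big)\le\|TZ\|\,\|Z\| .$$

Now take $Z=Y_r-\beta H_0$ with $\beta=\varphi_r*1_\Omega$. By (6.3), $Z$ is orthogonal to all Hessians. So $TZ=0$ and $\int Z=0$. Also $\|Z\|\le CKn$. Hence
$$\int\chi^2\det Z\le\|[T,\chi]Z\|\,\|Z\|\le\frac{CK^2n^2}{\log(1/\sigma)} .$$

We have $\det Y_r=-\beta^2-2\beta Z_{12}+\det Z$. The $r$-neighborhood of $\Omega$ contains the support of $Z$, and on it $\chi=\beta=1$ outside a set of measure at most $C\sigma n^2$. Using $\int Z=0$, we get
$$\int\chi^2\beta^2\ge(1-C\sigma)n^2,\qquad\Big|\int\chi^2\beta Z_{12}\Big|\le CK\sqrt\sigma\,n^2 .$$
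Since $\sqrt\sigma\le C/\log(1/\sigma)$, it follows that $\int\chi^2\det Y_r\le-\big(1-CK^2/\log(1/\sigma)\big)n^2$. The lemma follows because $0\le\chi^2\le1_{\mathbb R^2\setminus\mathcal B}$ almost everywhere. □

**Proof of Lemma 6.2.** Since $\det Y_S<0$, there is $\xi$ with $|\xi|=1/(tr)$ and $\xi^TY_S\xi=0$. Let $\eta$ be a cutoff at scale $b$ that equals $1$ on the concentric square $\frac12S$ and is supported in $\frac34S$. Put
$$\theta(x)=\eta(x)e^{i\xi\cdot x},\qquad v^S_m=\theta(y_m)v_m .$$
Then $|\nabla^j\theta|\le C(tr)^{-j}$ for $j\le2$. Also $r+R\le b/16$, and $Y_c=0$ on $S$.

Write $\approx$ for equality up to $C\zeta_S\|\nabla^2f\|_S$. We claim that
$$(v^S)^TL(f|_X)\approx\int\theta Y:\nabla^2f\approx\int\theta Y:\nabla^2(\varphi_r*f)\approx\int\theta Y_r:\nabla^2f\approx\int\theta Y_S:\nabla^2f\approx0 .$$
The five steps are justified in turn.

1. On the support of $A_m$ we have $|\theta-\theta(y_m)|\le C/t$. Apply (6.2).

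2. Let $f'=f-\varphi_r*f$. Since $\varphi$ is even,
$$\|f'\|_{\frac34S}+r\|\nabla f'\|_{\frac34S}\le Cr^2\|\nabla^2f\|_S.$$
The function $\theta f'$ vanishes at the corners of $\Omega$, so (6.3) gives $\int Y:\nabla^2(\theta f')=0$. By the product rule, $|\int\theta Y:\nabla^2f'|\le Ct^{-1}\|Y\|_S\|\nabla^2f\|_S$.

3. Move the convolution onto $\theta Y$. The field $\varphi_r*(\theta Y)-\theta Y_r$ is supported in $S$ and has norm at most $Ct^{-1}\|Y\|_S$.

4. This follows from the definition of $\zeta_S$.

5. Let $\omega$ be a unit vector orthogonal to $\xi$. Because $\xi^TY_S\xi=0$, we can write $Y_S:\nabla^2=\partial_\omega\partial_w$ with $|w|\le2|Y_S|$. Let $\mu$ be the mean of $\partial_wf$ on $S$. Then
$$\int\theta\,\partial_\omega\partial_wf=-\int e^{i\xi\cdot x}(\partial_\omega\eta)(\partial_wf-\mu).$$
Integrate by parts once more, in the direction of $\xi$, and use Poincaré's inequality on $S$. The integral is then at most $Ctr|Y_S|\,\|\nabla^2f\|_S$. Finally, $tr|Y_S|=t^{-1}b|Y_S|\le t^{-1}\|Y_r\|_S$.

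This proves the first inequality.

For the second, note that on $\frac14S$ the field $Y_r$ depends only on the entries $v_m$ with $y_m\in\frac12S$, and for these $|v_m|=|v_m^S|$. By (6.2), $\|Y_r\|_{\frac14S}\le C\|v^S\|$. Hence $b|Y_S|\le C(\|v^S\|+\zeta_S)$, and $\|Y_r\|_S\le b|Y_S|+\zeta_S$ completes the proof. □
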